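\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rk}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Optimal Sample Complexity of Linear Regression under Covariate Shift:\\ Every Accuracy, Noise Level and Kurtosis}
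\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression under covariate shift when the parameter lies in an ellipsoid. For arbitrary source and target covariances, Liu, Zhang, Chen and Fang (2025) determined the minimax risk up to a factor that grows with the signal-to-noise ratio and with the kurtosis $\psi$ of the covariates. We address two questions left by their theorem: (i) what is the minimax risk when these quantities are unrestricted? (ii) how many samples does a prescribed accuracy require? Even a universal factor in the risk leaves (ii) open, because learning curves can be nearly flat. We give a semidefinite program with value $U(n)$ and a universal constant $L$ such that the minimax risk lies between $U(Ln)$ and $U(n/L)$, with no multiplicative constant in the risk. For Gaussian data this holds as stated, and it gives the sample complexity at every accuracy up to a universal constant. For the full moment class it holds up to corrections that are exponentially small in $n/\psi$ and cannot be omitted. The noiseless case is included, and no matrices are required to commute. The optimal estimator preconditions a debiased principal component fit. It can improve on every estimator in the class of Liu et al.\ by a power of $n$. The lower bound uses a compensation argument that turns two coarse estimates for a Bayes problem into a bound with leading constant one.
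\end{abstract}

\section{Introduction}

Under covariate shift, a predictor is trained on one distribution of inputs and evaluated on another. Linear regression is the simplest model in which the cost of this mismatch can be studied for each source-target pair. Let $S$ and $T$ be the two covariance matrices, in coordinates where the ellipsoid containing the parameter is the unit ball, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$. Let $\sigma^2$ bound the noise and $\psi$ the kurtosis of the source covariates. The main result of \citet[Theorems 1--3]{liu} is that the minimax target risk $\Rk_n$ from $n$ samples satisfies
\begin{equation}\label{eq:old}
\frac1{\pi^2}\,\Phi\Big(\frac{\pi^2\sigma^2}{n}\Big)\le \Rk_n\le \Phi\Big(\frac{2\sigma^2+2\psi\lambda_1}{n}\Big).
\end{equation}
Here $\Phi(\rho)$, defined in \eqref{eq:Phi}, is the worst-case risk of the best preconditioner at noise level $\rho$.

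The two sides of \eqref{eq:old} are comparable when $\psi\lambda_1/\sigma^2$ is bounded, which is the regime considered in that paper. They separate for accurate labels, large ellipsoids and heavy-tailed covariates. At $\sigma=0$ the left side vanishes. This leads to our first question:
\begin{center}
\textit{What is the minimax risk, and which estimator attains it,\\ when the noise level and the kurtosis are arbitrary?}
\end{center}
We show that neither side of \eqref{eq:old} is the answer. Up to universal constants and an exponentially small term, $\lambda_1$ must be replaced by the eigenvalue of index about $n/\psi$. The upper bound in \eqref{eq:old} is tight for the class of estimators used to prove it, so a different estimator is needed. Ours fits the leading source eigendirections, removes the bias of this fit on fresh samples, and then applies a preconditioner.

A second gap remains even at a fixed signal-to-noise ratio. Under covariate shift, the target may depend on directions that the source barely excites. The learning curve then has long plateaus, as in the emergence example of \citet{liu}, or decays very slowly. If the risk behaves like $1/\log n$, a factor $\pi^2$ in the risk is the difference between $n$ and $n^{\pi^2}$ samples. So we also ask:
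\begin{center}
\textit{How many source samples are necessary and sufficient for a given target accuracy?}
\end{center}
An answer requires bounds that lose their constants only in the sample size. We define a semidefinite program with value $U_\psi(N)$ and prove, for a universal constant $L$, that
\begin{equation}\label{eq:new}
\big(1-e^{-n/\psi}\big)\,U_\psi(Ln)\;\le\;\Rk_n\;\le\;U_\psi(n/L)+e^{-n/(L\psi)}\|T\|.
\end{equation}
This holds in every dimension and for all $n\ge1$, $\sigma\ge0$, $\psi\ge3$, $S\succ0$ and $T\succeq0$. For Gaussian data, both exponential terms disappear.

The lower bound is the main contribution, and it has two ingredients. The first is a compensation argument: we enlarge the prior covariance in advance by an amount that pays for whatever a nonlinear estimator can learn. The second is needed at low noise, where part of the parameter must hide the rest. There we use a Gaussian prior without truncating it. We divide it by a noisy upper bound on its norm, and show that disclosing this bound helps the statistician very little.

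\section{Related Work}

\textbf{Covariate Shift.}
The closest work is \citet{liu}, from which we take the problem class, the function $\Phi$, and the use of duality between preconditioners and prior covariances. Minimax linear estimators under distribution shift were studied earlier by \citet{lei}. \citet{ma} obtain optimal rates for kernel regression under conditions on the likelihood ratio. \citet{tang} study benign overfitting of linear models under covariate shift.

\medskip\noindent\textbf{Minimax Estimation over Ellipsoids.}
For diagonal Gaussian problems, linear estimators are asymptotically minimax under suitable conditions \citep{pinsker}, and their risk is always within a factor $1.25$ of optimal \citep{dlm}. \citet{jn} prove near-optimality without diagonal structure. The most general result we know for our setting is due to \citet{pwx}. For any given design law and Gaussian noise, they characterize the minimax risk within a universal factor, and exactly in the limit of a large radius. Their functional maximizes the expected trace of an inverse random matrix. In comparison, \eqref{eq:new} is deterministic, is uniform over an unknown design law and misspecified noise, and has no constant factor in the risk.

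\medskip\noindent\textbf{Low Noise and Variance Reduction.}
It is well known that weak directions act as implicit noise in overparameterized regression \citep{bartlett}. \citet{ayme} quantify this effect for the prior-averaged, in-distribution risk of linear prediction rules, including at $\sigma=0$. Correcting a pilot fit by an average of fresh residuals is the control variate method of Monte Carlo integration \citep{krieg,portier,blanchet}. It also underlies the debiased Lasso with known covariance \citep{jm}. In particular, \citet{krieg} obtains squared integration error of order $\lambda_n/n$ for regularly decaying spectra. Our upper bound combines this known device with preconditioning and with a theorem of \citet{oliveira}.

\section{Problem Formulation and Minimax Lower Bound}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\ip AB=\tr(A^\top B)$, and $\|w\|_B^2=w^\top Bw$. The symbol $\preceq$ is the positive semidefinite order. Throughout, $L=4\cdot10^4$. We have not optimized this constant.

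\subsection{Problem Setup}

\subsubsection{Linear Regression under Covariate Shifts}

We observe $n$ independent copies of a source pair $(x,y)\in\R^d\times\R$ with $\E xx^\top=S\succ0$. The target covariates have second moment matrix $T\succeq0$. The source and target squared prediction errors share a minimizer $w^*$, so the excess target error of an estimate $\hat w$ is $\|\hat w-w^*\|_T^2$. It is known that $\|w^*\|_M\le1$ for a given $M\succ0$.

The substitution $x\mapsto M^{-1/2}x$, $w\mapsto M^{1/2}w$ preserves the loss and the assumptions below. \emph{We therefore take $M=I$.} For general $M$, read $M^{-1/2}SM^{-1/2}$ and $M^{-1/2}TM^{-1/2}$ in place of $S$ and $T$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $S$, with orthonormal eigenvectors $v_1,\dots,v_d$, and put $\lambda_j=0$ for $j>d$. Let $P_k$ be the projection onto the first $\min\{k,d\}$ eigenvectors, and let $S_{>k}=S(I-P_k)$.

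\subsubsection{Assumptions}

Write $\nu=y-x^\top w^*$. The definition of $w^*$ gives $\E[\nu x]=0$. Fix $\psi\ge3$ and $\sigma\ge0$.

\begin{assumption}[Kurtosis]\label{as:kurt}
$\E\ip ax^4\le\psi\|a\|_S^4$ for all $a\in\R^d$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
$\E[\nu^2xx^\top]\preceq\sigma^2S$.
\end{assumption}

\begin{remark}
These are the moment conditions of \citet{liu}. Indeed, by Cauchy--Schwarz and the spectral theorem, Assumption~\ref{as:kurt} is equivalent to $\E[xx^\top Bxx^\top]\preceq\psi\tr(SB)S$ for all $B\succeq0$. The restriction $\psi\ge3$ admits Gaussian covariates, as their lower bound also requires.
\end{remark}

\subsection{Minimax Lower Bound}

\begin{definition}
The class $\cP_\psi$ consists of the source laws with $\E xx^\top=S$ and $\|w^*\|\le1$ that satisfy Assumptions~\ref{as:kurt} and~\ref{as:noise}. Its subclass $\cG$ has independent $x\sim\cN(0,S)$ and $\nu\sim\cN(0,\sigma^2)$. The minimax risks are
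\[
\Rk_n=\inf_{\hat w}\sup_{\cP_\psi}\E\|\hat w-w^*\|_T^2,\qquad
\Rk_n^{\cG}=\inf_{\hat w}\sup_{\cG}\E\|\hat w-w^*\|_T^2 .
\]
Estimators may be randomized and may depend on $S,T,\sigma,\psi$.
\end{definition}

For a preconditioner $A\in\R^{d\times d}$, define its bias matrix and variance by
\[
D(A)=(I-A)^\top T(I-A),\qquad v(A)=\ip{T}{AS^{-1}A^\top}.
\]
The function in \eqref{eq:old} is
\begin{equation}\label{eq:Phi}
\Phi(\rho)=\min_A\big\{\|D(A)\|+\rho\,v(A)\big\}.
\end{equation}
For real $N>0$ we define
\begin{equation}\label{eq:U}
U_\psi(N)=\min_A\left\{\Big\|D(A)+\frac{\psi\,v(A)}{N}\,S_{>k}\Big\|+\frac{\sigma^2v(A)}{N}\right\},\qquad k=\lfloor N/\psi\rfloor .
\end{equation}
Both objectives are convex, depend only on $T^{1/2}A$, and are coercive in that matrix. Hence the minima exist. The function $U_\psi$ is nonincreasing, tends to zero, and is at most $\|T\|$.

\begin{theorem}[Lower Bound]\label{thm:lower}
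For every $n\ge1$,
\begin{equation}\label{eq:lowerP}
\Rk_n\ge\max\Big\{(1-q_n)\,U_\psi(Ln),\ e^{-2n/\psi}\|T\|\Big\},\qquad q_n=\min\{\tfrac12,e^{-n/\psi}\},
\end{equation}
and
\begin{equation}\label{eq:lowerG}
\Rk_n\ge\Rk_n^{\cG}\ge\max\Big\{U_3(Ln),\ \Phi\Big(\frac{\sigma^2}{56n}\Big)\Big\}.
\end{equation}
\end{theorem}

The term $S_{>k}$ in \eqref{eq:U} accounts for the part of the signal that cannot be learned and so acts as noise. It sits inside the spectral norm because this noise and the bias come from the same vector $w^*$, whose norm is limited.

\begin{remark}
The formal definition of the class in \citet{liu} does not list the kurtosis condition, although their upper bound uses it. The condition is necessary: letting $\psi\to\infty$ in \eqref{eq:lowerP} shows that without it no estimator beats $\hat w=0$.
\end{remark}

\section{Optimal Algorithm}\label{sec:alg}

Put $N=n/L$ and $k=\lfloor N/\psi\rfloor$. Let $A$ attain the minimum in \eqref{eq:U}. By a Schur complement, $A$ can be computed from the semidefinite program
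\[
\min_{A,\mu,t}\ \mu+\frac{\sigma^2t}{N}\quad\text{subject to}\quad v(A)\le t,\qquad
\begin{bmatrix}\mu I-\frac{\psi t}{N}S_{>k}&(I-A)^\top T^{1/2}\\ T^{1/2}(I-A)&I\end{bmatrix}\succeq0 .
\]
Our estimator has three steps.
\begin{enumerate}
\item \emph{Pilot.} If $k=0$, set $n_1=0$ and $w_1=0$. Otherwise set $n_1=\lfloor n/2\rfloor$ and form
\[
z_i=\big(\lambda_j^{-1/2}\ip{v_j}{x_i}\big)_{j\le\min\{k,d\}},\qquad \hat\Sigma=\frac1{n_1}\sum_{i\le n_1}z_iz_i^\top .
\]
If $\hat\Sigma\succeq I/2$ fails, return $\hat w=0$. If it holds, let $w_1$ be the least squares fit to the first $n_1$ samples over the range of $P_k$.
\item \emph{Debias.} Set
$\displaystyle\tilde w=w_1+\frac1{n-n_1}S^{-1}\sum_{i>n_1}x_i(y_i-x_i^\top w_1)$.
\item \emph{Precondition.} Return $\hat w=A\tilde w$.
\end{enumerate}
Only the last step depends on $T$ or $\sigma$.

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $n\ge1$,
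\[
\sup_{\cP_\psi}\E\|\hat w-w^*\|_T^2\le U_\psi(n/L)+e^{-n/(L\psi)}\|T\| .
\]
If the algorithm is run with $\psi=3$ and without the test on $\hat\Sigma$, then
\[
\sup_{\cG}\E\|\hat w-w^*\|_T^2\le U_3(n/L).
\]
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove \eqref{eq:new}. To state their consequences, let $n^*(\eps)$ and $n^*_{\cG}(\eps)$ be the least $n\ge1$ with $\Rk_n\le\eps$ and $\Rk_n^{\cG}\le\eps$, respectively. Let
\[
N_\psi(\eps)=\inf\{N>0:U_\psi(N)\le\eps\},\qquad
\rho_N=\frac{\sigma^2+\psi\lambda_{\lfloor N/\psi\rfloor+1}}{N}.
\]

\begin{theorem}[Matching Bounds]\label{thm:match}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge1$,
\[
\max\Big\{\tfrac14\Phi(\rho_{Ln}),\ e^{-2n/\psi}\|T\|\Big\}\le\Rk_n\le\Phi(\rho_{n/L})+e^{-n/(L\psi)}\|T\| .
\]
\item[(b)] For every $\eps>0$,
\[
N_3(\eps)/L\le n^*_{\cG}(\eps)\le1+L\,N_3(\eps).
\]
\item[(c)] For $0<\eps<\|T\|$ and $\delta=\eps/\|T\|$,
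\[
\max\Big\{\frac1{2L}N_\psi\Big(\frac{\eps}{1-\delta}\Big),\ \frac\psi2\ln\frac1\delta\Big\}\le n^*(\eps)\le
1+L\max\Big\{N_\psi\big((1-\delta)\eps\big),\ 2\psi\ln\frac1\delta\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (a) answers our first question in the language of \eqref{eq:old}. Parts (b) and (c) answer the second. When $\psi\lambda_1/\sigma^2$ is bounded, the perturbation of $\eps$ in (c) is not needed. In that regime, \eqref{eq:lowerG} and the upper bound in \eqref{eq:old} already determine $n^*(\eps)$ up to a constant for every $\eps$. Our numerical constants are large, however, and \eqref{eq:old} can be numerically tighter when the noise is strong and the learning curve is steep.

\section{Further Discussions}\label{sec:disc}

\subsection{When Is Preconditioning Alone Suboptimal?}

The estimators of \citet{liu} have the form $\hat w_A=\frac1nAS^{-1}\sum_{i\le n}x_iy_i$. None of them can avoid the term $\psi\lambda_1$.

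\begin{proposition}\label{prop:onestep}
For every $A\in\R^{d\times d}$,
\[
\sup_{\cP_\psi}\E\|\hat w_A-w^*\|_T^2\ge\frac16\,\Phi\Big(\frac{\sigma^2+\psi\lambda_1}{n}\Big).
\]
\end{proposition}

\begin{example}[Power Laws]\label{ex:power}
Let $S=\diag\{j^{-b}\}$ and $T=\diag\{j^{-t}\}$, where $b,t>0$ and $t\ne b+1$. Put $\gamma=\min\{1,t/(b+1)\}$. Suppose $n\ge\max\{\psi,\sigma^2\}$ and $d>Ln/\psi$. Then, up to constants depending only on $b$ and $t$,
\[
\Rk_n\asymp\left(\frac{\sigma^2}{n}+\Big(\frac\psi n\Big)^{1+b}\right)^{\gamma},\qquad
\inf_A\sup_{\cP_\psi}\E\|\hat w_A-w^*\|_T^2\asymp\Big(\frac{\sigma^2+\psi}{n}\Big)^\gamma .
\]
\end{example}

Without noise, the optimal exponent is thus $1+b$ times the exponent of the best $\hat w_A$. With $\sigma=1$, the kurtosis does not affect the minimax rate until it exceeds $n^{b/(1+b)}$.

\subsection{What Happens on a Flat Learning Curve?}

\begin{example}[Severe Shift]\label{ex:flat}
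Let $S=\diag\{e^{-j}\}$, $T=\diag\{1/j\}$, $\sigma=1$ and $\psi=3$. For $0<\eps\le1/2$ and $d\ge2/\eps$, we have $n^*(\eps)\asymp\eps\,e^{1/\eps}$ with universal constants.
\end{example}

For small $\eps$, the lower bound in \eqref{eq:old} gives only the order $\eps\,e^{1/(\pi^2\eps)}$ here. Any fixed factor greater than one in front of $\Phi$ would likewise give the wrong exponent.

\subsection{Are the Exponential Terms Necessary?}

Neither correction in \eqref{eq:new} can be omitted, whatever the value of $L$. For the additive term, take $\sigma=0$ and $n\ge L\psi d$. Then $U_\psi(n/L)=0$, while $\Rk_n\ge e^{-2n/\psi}\|T\|$.

For the multiplicative term, take $d=n=2$, $\sigma=0$, $\psi>2L$, $S=\diag\{1,\delta\}$ and $T=\diag\{0,1\}$, with $0<\delta<1$. At $N=2L$, the objective in \eqref{eq:U} is at least $\max\{(1-A_{22})^2,A_{22}^2/\delta\}$. Hence $U_\psi(2L)\to1$ as $\delta\to0$. On the other hand, Cauchy--Schwarz gives $\Pr(\ip ax\ne0)\ge1/\psi$ for every $a\neq0$. So the two samples determine $w^*$ with probability at least $\psi^{-2}$. Returning zero otherwise shows that $\Rk_2\le1-\psi^{-2}$ for every $\delta$.

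\section{Conclusion}

A single semidefinite program describes the minimax learning curve of linear regression under covariate shift, up to a universal rescaling of the sample size and exponentially small corrections. Preconditioning attains this curve once it is applied to a debiased pilot fit. As in \citet{liu}, the estimator uses the source covariance. We leave open the cost of not knowing it at low noise, and the smallest possible value of $L$.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

For a centered random vector $w$ with covariance $G$ and a $\sigma$-field $\cF$, we call
\[
K=\E\big[\E[w\mid\cF]\,\E[w\mid\cF]^\top\big]
\]
the covariance \emph{explained} by $\cF$. We use two standard facts. First, $K$ increases in the order $\preceq$ when $\cF$ is enlarged. Second, every estimator built from $\cF$ and independent randomness satisfies
\begin{equation}\label{eq:bayes}
\E\|\hat w-w\|_T^2\ge\ip T{G-K}.
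\end{equation}
We write $\Rk^0_m$ for the value of $\Rk_m^{\cG}$ at $\sigma=0$. Since the statistician can add noise, $\Rk_m^{\cG}\ge\Rk_m^0$.

\subsection{Duality and Compensation}

For $\rho>0$, put $H=S/\rho$. For $F\succeq0$, put
\[
C(F,\rho)=F-F(F+H^{-1})^{-1}F .
\]
If $\tilde F=H^{1/2}FH^{1/2}$ and $C=C(F,\rho)$, then $H^{1/2}CH^{1/2}=\tilde F(I+\tilde F)^{-1}$. Comparing eigenvalues gives
\begin{equation}\label{eq:Cprop}
0\preceq C\preceq H^{-1},\qquad CHC\preceq F-C .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $N>0$ and $k=\lfloor N/\psi\rfloor$. There is $F\succeq0$ with $\tr F\le1$ such that, for
\[
\rho=\big(\sigma^2+\psi\ip{S_{>k}}F\big)/N,
\]
either $\rho=0$ and $U_\psi(N)=0$, or $\rho>0$ and $U_\psi(N)\le\ip T{C(F,\rho)}$. Likewise, for each $\rho>0$ there is $F\succeq0$ with $\tr F\le1$ and $\Phi(\rho)\le\ip T{C(F,\rho)}$.
\end{lemma}

\begin{proof}
The objective in \eqref{eq:U} is the maximum, over $F\succeq0$ with $\tr F\le1$, of
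\[
\ip{D(A)}F+\frac{\sigma^2+\psi\ip{S_{>k}}F}{N}\,v(A).
\]
This expression is continuous, convex in $A$ and affine in $F$, and $F$ ranges over a compact convex set. By the minimax theorem \citep{sion}, some $F$ satisfies
\[
U_\psi(N)=\inf_A\ip T{(I-A)F(I-A)^\top+\rho AS^{-1}A^\top}.
\]
If $\rho=0$, take $A=I$. Otherwise take $A=F(F+H^{-1})^{-1}$, for which the second argument equals $C(F,\rho)$. The proof for $\Phi$ is the same with $\rho$ held fixed.
\end{proof}

Given $H$ and $\eta>0$, we call $G\succeq0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
G\preceq4H^{-1},\qquad\tr(GHG)\le7\eta,\qquad\tr G\le1-\eta/4 .
\end{equation}
The next lemma reduces a lower bound with leading constant one to two coarse estimates of an explained covariance.

\begin{lemma}[Compensation]\label{lem:comp}
Let $F\succeq0$ with $\tr F\le1$, and let $\rho>0$. Put $C=C(F,\rho)$ and $\eta=1-\tr C$. Then $\eta>0$. Let $0\preceq Z\preceq H^{-1}$ with $\tr Z\le\eta/2$, and let $R\in\R$. Suppose that for every admissible $G\succeq C+Z$ there is a matrix $K$ with
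\begin{equation}\label{eq:cert}
0\preceq K\preceq G/2,\qquad\tr K\le\eta/4,\qquad R\ge\ip T{G-K}.
\end{equation}
Then $R\ge\ip TC$.
\end{lemma}

\begin{proof}
If $F=0$ then $\eta=1$. Otherwise $\tr C<\tr F\le1$, so again $\eta>0$. Consider the compact set
\[
\mathcal D=\{\Delta:\ 0\preceq\Delta\preceq C+Z,\ \tr\Delta\le\eta/4\}.
\]
Choose $\Delta\in\mathcal D$ to maximize $\ip T\Delta$, and put $G=C+Z+\Delta$.

We check that $G$ is admissible. By \eqref{eq:Cprop}, $G\preceq2(C+Z)\preceq4H^{-1}$. The matrix $B=Z+\Delta$ has trace at most $3\eta/4$, so $\tr G\le1-\eta/4$. Also $B\preceq3H^{-1}$, which implies $BHB\preceq3B$. Since $\tr(CHC)\le\tr(F-C)\le\eta$,
\[
\tr(GHG)\le2\tr(CHC)+2\tr(BHB)\le2\eta+\tfrac92\eta\le7\eta .
\]

Let $K$ be given by \eqref{eq:cert}. Then $K\preceq G/2\preceq C+Z$, so $K\in\mathcal D$. The choice of $\Delta$ gives $\ip TK\le\ip T\Delta$. Hence $R\ge\ip T{C+Z}\ge\ip TC$.
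\end{proof}

It remains to establish \eqref{eq:cert}. We do so with one prior when the label noise dominates, and with another when the unlearned signal dominates.

\subsection{A Prior for Noisy Labels}

The proof below discloses all signs but one, as in the method of \citet{assouad}.

\begin{lemma}\label{lem:noisy}
Let $0<\rho\le\sigma^2/(56n)$, and let $G$ be admissible. Then \eqref{eq:cert} holds for $R=\Rk_n^{\cG}$ and some $K$.
\end{lemma}

\begin{proof}
Put $\kappa=1/56$, so that $nS/\sigma^2\preceq\kappa H$. Write $G=\sum_ig_iu_iu_i^\top$ with orthonormal $u_i$. Take $w=\sum_is_i\sqrt{g_i}\,u_i$ with independent uniform signs $s_i$. This prior has covariance $G$, and $\|w\|^2=\tr G\le1$. Let $K$ be the covariance explained by the data. Then \eqref{eq:bayes} gives the last inequality in \eqref{eq:cert}.

Let $X$ be the $n\times d$ design matrix, and put $a_i=\sqrt{g_i}\,Xu_i/\sigma\in\R^n$. The vector of labels satisfies
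\[
y/\sigma=\sum_is_ia_i+\xi,\qquad\xi\sim\cN(0,I_n).
\]
The matrix $[a_1,\dots,a_d]$ has independent $\cN(0,\Gamma/n)$ rows, where $\Gamma_{ij}=n\sqrt{g_ig_j}\,u_i^\top Su_j/\sigma^2$. By \eqref{eq:adm},
\[
\Gamma\preceq4\kappa I,\qquad\sum_ig_i\Gamma_{ii}=\frac n{\sigma^2}\tr(GSG)\le7\kappa\eta .
\]
Define
\[
t_i=\E[s_i\mid X,y,(s_j)_{j\ne i}]=\tanh\big(s_i\|a_i\|^2+\ip{a_i}\xi\big).
\]
Since $\E[s\mid X,y]=\E[t\mid X,y]$, the covariance of $s$ explained by the data is at most $\E tt^\top$.

\emph{Trace bound.} We have
\[
\E t_i^2\le\E\min\{1,\|a_i\|^4+\|a_i\|^2\}\le2\E\|a_i\|^2=2\Gamma_{ii}.
\]
Therefore $\tr K\le\sum_ig_i\E t_i^2\le14\kappa\eta=\eta/4$.

\emph{Matrix bound.} Fix a unit vector $c$ and put $f=\sum_ic_it_i$. Condition on $(s,\xi)$. The Gaussian array $(a_i)$ has covariance at most $4\kappa/n$ times the identity, and $|\tanh'|\le1$. The Gaussian Poincar\'e inequality gives
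\[
\E\Var(f\mid s,\xi)\le\frac{4\kappa}n\sum_ic_i^2\,\E\|2s_ia_i+\xi\|^2
=\frac{4\kappa}n\sum_ic_i^2(4\Gamma_{ii}+n)\le8\kappa .
\]
Because $a_i$ and $-a_i$ have the same law, $\E[t_i\mid s,\xi]=s_ih_i(\xi)$ for some function $h_i$. These random variables are orthogonal, so
\[
\E\big(\E[f\mid s,\xi]\big)^2=\sum_ic_i^2\,\E h_i(\xi)^2\le\sum_ic_i^2\,\E t_i^2\le8\kappa .
\]
Thus $\E tt^\top\preceq16\kappa I\preceq I/2$, and $K\preceq G/2$.
\end{proof}

\subsection{A Prior for Noiseless Labels}

A discrete prior is useless here, since one exact label identifies the parameter. We use a Gaussian prior instead. The first lemma shows that a noisy version of the norm explains little of a nearly centered Gaussian vector.

\begin{lemma}\label{lem:norm}
Let $b\in\R^d$ be fixed and let $e\sim\cN(0,\Sigma)$. Let $\zeta$ be an independent Gamma variable with shape $4$ and scale $\eta/16$. The covariance $K(b,\Sigma)$ of $e$ explained by $\|b+e\|^2+\zeta$ satisfies
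\[
\tr K(b,\Sigma)\le4\|b\|^2,\qquad K(b,\Sigma)\preceq\frac{80\|b\|^2}{\eta}\,\Sigma .
\]
\end{lemma}

\begin{proof}
Let $t\sim\cN(\beta,1)$. Then $\E[t\mid|t|]=|t|\tanh(\beta|t|)$. The variance of this conditional mean is at most $1$, and also at most
\[
\beta^2\E t^4-\beta^2=\beta^2(2+6\beta^2+\beta^4).
\]
Treating $\beta^2\ge1/4$ and $\beta^2<1/4$ separately, we see that it is at most $4\beta^2$. Rotate coordinates so that $\Sigma=\diag\{c_j\}$. After rescaling, we obtain
\begin{equation}\label{eq:abs}
\E\Big(\E\big[e_j\,\big|\,|b_j+e_j|\big]\Big)^2\le4b_j^2,
\end{equation}
which is trivial if $c_j=0$. Disclosing $\zeta$ and every $|b_j+e_j|$ proves the trace bound, since the coordinates are independent.

For the matrix bound, let $\mathcal J=\{j:c_j\ge\eta/20\}$. Let $b',e',\Sigma'$ be the restrictions to the remaining coordinates. Realize $e'=sf$, where $f\sim\cN(0,\Sigma')$ and $s$ is an independent uniform sign. Disclose
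\[
(|b_j+e_j|)_{j\in\mathcal J},\qquad f,\qquad u=2s\ip{b'}f+\zeta .
\]
These variables determine $\|b+e\|^2+\zeta$. By independence, the covariance they explain is block diagonal, with one scalar block for each $j\in\mathcal J$ and one block $K'$ for $e'$. By \eqref{eq:abs}, the scalar blocks are at most $4b_j^2\le80\|b\|^2c_j/\eta$.

The density $p$ of $\zeta$ has Fisher information $\int(p')^2/p=128/\eta^2$. Given $f$, the densities $p_\pm$ of $u$ under $s=\pm1$ are translates of $p$ at distance $4|\ip{b'}f|$. Hence
\begin{align*}
\E\big[\E[s\mid f,u]^2\,\big|\,f\big]
&=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\\
&\le16\ip{b'}f^2\int\big((\sqrt p)'\big)^2=\frac{512\ip{b'}f^2}{\eta^2}.
\end{align*}
For any vector $a$, the Gaussian fourth moment formula and $\|\Sigma'\|\le\eta/20$ now give
\[
a^\top K'a\le\frac{512}{\eta^2}\E\big[\ip af^2\ip{b'}f^2\big]
\le\frac{1536}{\eta^2}\|a\|_{\Sigma'}^2\|b'\|_{\Sigma'}^2
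\le\frac{80\|b\|^2}{\eta}\|a\|_{\Sigma'}^2 .\qedhere
\]
\end{proof}

Next we bound what the labels explain, by a standard leave-one-out calculation. See \citet{ayme} for related bounds on this random projection.

\begin{lemma}\label{lem:proj}
Let $X$ have $m\ge1$ independent $\cN(0,S)$ rows. Suppose $0\preceq G\preceq4H^{-1}$ and $\tr(HG)\ge1200m$. Then $V=GX^\top(XGX^\top)^{-1}XG$ satisfies
\[
\E V\preceq GHG/1188 .
\]
\end{lemma}

\begin{proof}
Put $J=G^{1/2}HG^{1/2}\preceq4I$. Its rank is at least $300m$, so all inverses in this proof exist almost surely. The matrix $Y=XG^{1/2}/\sqrt\rho$ has $\cN(0,J)$ rows, and
\[
V=G^{1/2}\Pi G^{1/2},\qquad\Pi=Y^\top(YY^\top)^{-1}Y.
\]
Work in an eigenbasis of $J$. The columns $Y_j\sim\cN(0,J_{jj}I_m)$ are independent and symmetric, so $\E\Pi$ is diagonal. Let $Y_{-j}$ be $Y$ with column $j$ removed. Then
\[
\E\Pi_{jj}\le\E\,Y_j^\top(Y_{-j}Y_{-j}^\top)^{-1}Y_j=J_{jj}\,\E\tr(Y_{-j}Y_{-j}^\top)^{-1}.
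\]
Each diagonal entry of the last inverse equals $1/q$, where $q$ is the squared distance from one row of $Y_{-j}$ to the span of the other $m-1$ rows. Given those rows, $q=g^\top Bg$ for a standard Gaussian vector $g$, where $0\preceq B\preceq4I$ and $\tr B\ge\tr J-4m$.

Since $B$ has rank at least three, Gaussian integration by parts applies to the vector field $Bg/q$. It gives
\[
1=\E_g\Big[\frac{\tr B}{q}-\frac{2g^\top B^2g}{q^2}\Big]\ge(\tr B-8)\,\E_g\frac1q\ge1188m\,\E_g\frac1q .
\]
Summing over the $m$ rows yields $\E\Pi\preceq J/1188$.
\end{proof}

\begin{lemma}\label{lem:noiseless}
Let $m\ge1$, and let $G$ be admissible with $\tr(HG)\ge1200m$. Then \eqref{eq:cert} holds for $R=\Rk_m^0$ and some $K$.
\end{lemma}

\begin{proof}
Take $w\sim\cN(0,G)$, $\zeta$ as in Lemma~\ref{lem:norm}, and $X$ as in Lemma~\ref{lem:proj}, all independent. Put $r=(\|w\|^2+\zeta)^{1/2}$. Then
\[
\|w/r\|\le1,\qquad\E r^2=\tr G+\eta/4\le1.
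\]
Let $\phi(X,y)$ be any estimator, and let $R_\phi$ be its maximal noiseless risk over the unit ball. Conditioning on $(w,\zeta)$ gives
\[
\E\|r\,\phi(X,Xw/r)-w\|_T^2=\E\big[r^2\|\phi(X,Xw/r)-w/r\|_T^2\big]\le R_\phi\,\E r^2\le R_\phi .
\]
The estimator $r\,\phi(X,Xw/r)$ uses only $(X,Xw,r)$. Let $K$ be the covariance of $w$ explained by this triple. By \eqref{eq:bayes}, $\Rk_m^0\ge\ip T{G-K}$.

Given $(X,Xw)$, we have $w=b+e$, where
\[
b=GX^\top(XGX^\top)^{-1}Xw,\qquad e\sim\cN(0,G-V).
\]
Moreover $\E[bb^\top\mid X]=V$. Since $e$ is conditionally centered, the cross terms vanish and
\[
K=\E V+\E K(b,G-V).
\]
Lemma~\ref{lem:proj} and \eqref{eq:adm} give $\E V\preceq4G/1188$ and $\E\|b\|^2=\tr\E V\le7\eta/1188$. By Lemma~\ref{lem:norm} and $G-V\preceq G$,
\[
K\preceq\frac{4+560}{1188}\,G\preceq\frac G2,\qquad\tr K\le5\,\E\|b\|^2\le\frac{35\eta}{1188}\le\frac\eta4 .\qedhere
\]
\end{proof}

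\subsection{Completing the Proof}

\begin{lemma}\label{lem:main}
Let $F\succeq0$ with $\tr F\le1$, and let $\rho>0$.
\begin{enumerate}
\item[(a)] If $\rho\le\sigma^2/(56n)$, then $\Rk_n^{\cG}\ge\ip T{C(F,\rho)}$.
\item[(b)] If $m\ge1$, $k\ge4800m$ and $\rho\le2\ip{S_{>k}}F/k$, then $\Rk_m^0\ge\ip T{C(F,\rho)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:noisy} and Lemma~\ref{lem:comp} with $Z=0$.

For (b), put $C=C(F,\rho)$ and $\eta=1-\tr C$. The hypothesis forces $k<d$, so $h=\lambda_{k+1}/\rho$ is positive. Since $F-C\succeq0$ has trace at most $\eta$,
\[
\frac k2\le\frac{\ip{S_{>k}}C+\ip{S_{>k}}{F-C}}{\rho}\le\tr(HC)+h\eta .
\]
Take $Z=\alpha H^{-1}P_k$ with $\alpha=\min\{1,h\eta/(2k)\}$. Then $0\preceq Z\preceq H^{-1}$ and $\tr Z\le\alpha k/h\le\eta/2$. Every $G\succeq C+Z$ satisfies
\[
\tr(HG)\ge\tr(HC)+\min\{k,h\eta/2\}\ge k/4\ge1200m .
\]
Lemmas~\ref{lem:noiseless} and~\ref{lem:comp} now give the claim.
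\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\Rk_n\ge\Rk_n^{\cG}$ because $\cG\subseteq\cP_\psi$. The bound $\Rk_n^{\cG}\ge\Phi(\sigma^2/(56n))$ is trivial for $\sigma=0$. For $\sigma>0$ it follows from Lemmas~\ref{lem:dual} and~\ref{lem:main}(a).

For the bounds involving $U$, put $N=Ln$ and $k=\lfloor N/\psi\rfloor$. Take $F$ and $\rho$ from Lemma~\ref{lem:dual}. We may assume $\rho>0$. The quantity $\Rk_n^{\cG}$ does not depend on $\psi$, so for \eqref{eq:lowerG} we run the argument with $\psi=3$.

\emph{Case 1: $\sigma^2\ge\psi\ip{S_{>k}}F$.} Then $\rho\le2\sigma^2/N\le\sigma^2/(56n)$. Lemma~\ref{lem:main}(a) gives $\Rk_n\ge\Rk_n^{\cG}\ge U_\psi(N)$.

\emph{Case 2: $\sigma^2<\psi\ip{S_{>k}}F$.} We claim that
\begin{equation}\label{eq:claim}
\Rk_m^0\ge U_\psi(N)\qquad\text{for every integer }0\le m\le7n/\psi .
\end{equation}
For $m=0$ the left side is $\|T\|$. For $m\ge1$ we have $4800m\le N/\psi$, so $k\ge4800m$. Also $\rho\le2\psi\ip{S_{>k}}F/N\le2\ip{S_{>k}}F/k$. Thus Lemma~\ref{lem:main}(b) proves \eqref{eq:claim}. Taking $\psi=3$ and $m=n$ completes the proof of \eqref{eq:lowerG}.

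For general $\psi$, use noiseless labels and the design
\begin{equation}\label{eq:erase}
x=\sqrt{\psi/3}\;\chi g,\qquad\chi\sim\mathrm{Bernoulli}(3/\psi),\quad g\sim\cN(0,S)\ \text{independent}.
\end{equation}
It satisfies $\E xx^\top=S$ and $\E\ip ax^4=\psi\|a\|_S^4$, so these laws belong to $\cP_\psi$. Let $Q=\sum_{i\le n}\chi_i$ and $m=\lfloor7n/\psi\rfloor$. Markov's inequality applied to $Q$ and to $e^Q$ gives
\[
\Pr(Q>m)\le\min\big\{3/7,\ e^{(3(e-1)-7)n/\psi}\big\}\le q_n .
\]
Conditionally on $Q\le m$, the data can be simulated from $m$ noiseless Gaussian samples. Hence
\[
\Rk_n\ge(1-q_n)\Rk_m^0\ge(1-q_n)U_\psi(N).
\]

\emph{The exponential term.} Let $u$ be a unit leading eigenvector of $T$. Choose an orthonormal basis whose first vector is parallel to $S^{1/2}u$. Let $z$ have independent coordinates in this basis. The first equals $\pm\sqrt\psi$ with probability $1/(2\psi)$ each and is zero otherwise. The others are standard Gaussian. For a unit vector $a$,
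\[
\E\ip az^4=3+(\psi-3)a_1^4\le\psi.
\]
So $x=S^{1/2}z$, with noiseless labels and $w^*=\pm u$, gives two laws in $\cP_\psi$. With probability $(1-1/\psi)^n\ge e^{-2n/\psi}$, every $x_i$ is orthogonal to $u$, and the two data sets coincide. On this event the average of the two losses is at least $\|u\|_T^2=\|T\|$.
\end{proof}

\section{Proofs for the Optimal Algorithm in Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the following consequence of \citet[Theorem 3.1]{oliveira}. Let $z_1,\dots,z_m\in\R^p$ be i.i.d., with $\E zz^\top=I$ and $\E\ip az^4\le\psi\|a\|^4$ for all $a$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:oliveira}
\frac1m\sum_{i\le m}z_iz_i^\top\succeq\left(1-9\sqrt{\frac{\psi\,(p+2\ln(2/\delta))}{m}}\right)I .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Recall that $N=n/L$ and $k=\lfloor N/\psi\rfloor$. Put $\tau^2=\|w^*\|_{S_{>k}}^2$. Let $\mathcal E$ be the event that the algorithm reaches Step 2. We first show that
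\begin{equation}\label{eq:pilot}
\Pr(\mathcal E^c)\le e^{-N/\psi},\qquad
\sigma^2+\psi\,\E\big[\|w_1-w^*\|_S^2\mathbf 1_{\mathcal E}\big]\le2(\sigma^2+\psi\tau^2).
\end{equation}
Both statements are immediate if $k=0$. Suppose $k\ge1$. Then $N/\psi\ge1$ and $n_1\ge n/3$. For $\delta=e^{-N/\psi}$ we have $k+2\ln(2/\delta)\le5N/\psi$. Since $9\sqrt{15/L}<1/2$, \eqref{eq:oliveira} gives the first statement.

For the second, write $y=\ip z\theta+e$, where
\[
\theta_j=\sqrt{\lambda_j}\,\ip{v_j}{w^*},\qquad e=\nu+\ip x{(I-P_k)w^*}.
\]
We have $\E[ez]=0$, because $\E[\nu x]=0$ and $P_k$ commutes with $S$. Assumptions~\ref{as:kurt} and~\ref{as:noise} give $\E[e^2\|z\|^2]\le2k(\sigma^2+\psi\tau^2)$. The least squares coefficients satisfy
\[
\hat\theta-\theta=\hat\Sigma^{-1}\frac1{n_1}\sum_{i\le n_1}e_iz_i,\qquad
\|w_1-w^*\|_S^2=\tau^2+\|\hat\theta-\theta\|^2 .
\]
Since $\|\hat\Sigma^{-1}\|\le2$ on $\mathcal E$,
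\begin{equation}\label{eq:theta}
\E\big[\|\hat\theta-\theta\|^2\mathbf 1_{\mathcal E}\big]\le\frac{4}{n_1}\E[e^2\|z\|^2]\le\frac{24k}{n}(\sigma^2+\psi\tau^2).
\end{equation}
As $24\psi k/n\le24/L\le1$, this proves \eqref{eq:pilot}.

Now condition on the first $n_1$ samples, on the event $\mathcal E$. The vector $\tilde w$ has mean $w^*$. Its covariance is at most
\[
\frac1{n-n_1}S^{-1}\E\big[(\nu+\ip x{w^*-w_1})^2xx^\top\big]S^{-1}
\preceq\frac{4(\sigma^2+\psi\|w_1-w^*\|_S^2)}{n}S^{-1}.
\]
On $\mathcal E^c$ the loss is at most $\|T\|$. The bias-variance decomposition and \eqref{eq:pilot} therefore give
\[
\E\|\hat w-w^*\|_T^2\le\|w^*\|_{D(A)}^2+\frac{8(\sigma^2+\psi\tau^2)}{n}\,v(A)+e^{-N/\psi}\|T\| .
\]
Because $8/n\le1/N$ and $\|w^*\|\le1$, the first two terms sum to at most $U_\psi(N)$.

Finally, consider the class $\cG$ with $\psi=3$ and no test, so that $\mathcal E$ is the whole sample space. If $k\ge1$, then $e\sim\cN(0,\sigma^2+\tau^2)$ is independent of $z\sim\cN(0,I_p)$, where $p=\min\{k,d\}$. The mean of the inverse Wishart distribution gives
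\[
\E\|\hat\theta-\theta\|^2=\frac{(\sigma^2+\tau^2)\,p}{n_1-p-1}\le\frac{24k}n(\sigma^2+3\tau^2).
\]
This replaces \eqref{eq:theta}. The rest of the proof is unchanged, except that $\Pr(\mathcal E^c)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}

\begin{proof}
(a) Positive semidefinite matrices satisfy
\[
\tfrac12(\|B_1\|+\|B_2\|)\le\|B_1+B_2\|\le\|B_1\|+\|B_2\|.
\]
Since $\|S_{>k}\|=\lambda_{k+1}$, it follows that $\frac12\Phi(\rho_N)\le U_\psi(N)\le\Phi(\rho_N)$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:upper}, using $q_n\le1/2$.

(b) If $\Rk_n^{\cG}\le\eps$, then $U_3(Ln)\le\eps$, so $Ln\ge N_3(\eps)$. Conversely, if $n>LN_3(\eps)$, then $\Rk_n^{\cG}\le U_3(n/L)\le\eps$.

(c) Suppose $\Rk_n\le\eps$. By \eqref{eq:lowerP}, $e^{-2n/\psi}\le\delta$, so $n\ge\frac\psi2\ln\frac1\delta$. Applying \eqref{eq:lowerP} at sample size $2n$ gives
\[
(1-\delta)\,U_\psi(2Ln)\le\Rk_{2n}\le\Rk_n\le\eps .
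\]
This proves the lower bound. If $n>L\max\{N_\psi((1-\delta)\eps),2\psi\ln\frac1\delta\}$, then Theorem~\ref{thm:upper} gives $\Rk_n\le(1-\delta)\eps+\delta^2\|T\|=\eps$.
\end{proof}

\section{Proofs for Section~\ref{sec:disc}}

\begin{proof}[Proof of Proposition~\ref{prop:onestep}]
Use the design \eqref{eq:erase} with independent $\cN(0,\sigma^2)$ noise. The vector $S^{-1}xy$ has mean $w^*$ and covariance
\[
\sigma^2S^{-1}+\frac\psi3\big(\|w^*\|_S^2S^{-1}+2w^*w^{*\top}\big)-w^*w^{*\top}
\succeq\Big(\sigma^2+\frac\psi3\|w^*\|_S^2\Big)S^{-1}.
\]
Take $w^*$ to be a leading eigenvector of $D(A)$, and then of $S$. This shows that the maximal risk is at least
\[
\max\Big\{\|D(A)\|,\ \frac{\sigma^2+\psi\lambda_1/3}{n}v(A)\Big\}
\ge\frac16\Big(\|D(A)\|+\frac{\sigma^2+\psi\lambda_1}{n}v(A)\Big).\qedhere
\]
\end{proof}

For the examples we use the diagonal form of $\Phi$, which also appears in \citet{liu}. If $S=\diag\{\lambda_j\}$ and $T=\diag\{t_j\}$, then
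\begin{equation}\label{eq:diag}
\Phi(\rho)=\min_{\mu\ge0}\{\mu+\rho W(\mu)\},\qquad W(\mu)=\sum_{j\le d}\frac{(\sqrt{t_j}-\sqrt\mu)_+^2}{\lambda_j}.
\end{equation}
Indeed, $\|D(A)\|\ge\max_jt_j(1-A_{jj})^2$ and $v(A)\ge\sum_jt_jA_{jj}^2/\lambda_j$, with equality for diagonal $A$. Minimizing the sum subject to the maximum being at most $\mu$ gives $W(\mu)$.

\begin{proof}[Proof of Example~\ref{ex:power}]
For $J\ge1$, the quantity $W(J^{-t})$ is at most $\sum_{j\le J}j^{b-t}$ and at least a constant times $\sum_{j\le\min\{J/2,d\}}j^{b-t}$. By \eqref{eq:diag}, $\Phi(\rho)\asymp\rho^\gamma$ whenever $d^{-(b+1)}\lesssim\rho\lesssim1$. This order is attained at $J\asymp\rho^{-1/(b+1)}$.

Our assumptions give $\rho_{Ln}\asymp\rho_{n/L}\asymp\sigma^2/n+(\psi/n)^{1+b}$, which lies in that range. Also $e^{-n/(L\psi)}\lesssim(\psi/n)^{(1+b)\gamma}$. The first claim now follows from Theorem~\ref{thm:match}(a). The second follows from Proposition~\ref{prop:onestep} and the upper bound in \eqref{eq:old}, which \citet{liu} prove for an estimator $\hat w_A$.
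\end{proof}

\begin{proof}[Proof of Example~\ref{ex:flat}]
By \eqref{eq:lowerG} and \eqref{eq:old}, $\Phi(1/(56n))\le\Rk_n\le\Phi(5/n)$. By \eqref{eq:diag}, for $\rho>0$,
\[
\Phi(\rho)\le\eps\quad\Longleftrightarrow\quad\frac1\rho\ge\min_{0\le\mu<\eps}\frac{W(\mu)}{\eps-\mu}.
\]
For real $J\in[2,d]$ we have $W(1/J)\asymp e^J/J^3$. The term $j=\lfloor J\rfloor-1$ gives the lower estimate. For the upper estimate, each term with $J/2\le j\le J$ is $O(e^j(J-j)^2/J^3)$, and the other terms sum to $O(e^{J/2})$.

Write $J=1/\eps+u$ with $u>0$ and $J\le d$. Then
\[
\frac{W(1/J)}{\eps-1/J}\asymp\eps\,e^{1/\eps}\cdot\frac{e^u}{u(1+\eps u)^2}.
\]
The last factor is bounded below by a universal constant, and is at most $e$ at $u=1$. For $\mu<1/d$, the ratio $W(\mu)/(\eps-\mu)$ is at least half its value at $\mu=1/d$, because $W$ is nonincreasing and $1/d\le\eps/2$. The minimum is therefore of order $\eps\,e^{1/\eps}$, and so is $n^*(\eps)$.
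\end{proof}

\end{document}
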